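# Recovery of the Analytic Center under Successive Quadratic Cuts in Time Nearly Linear in the Number of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded region of $\mathbb R^n$, defined by convex quadratic inequalities, receives further such inequalities one at a time until there are $N$ in all. They may be deep and may depend on earlier answers, provided the region keeps a known relative width $\sigma$. Starting from an approximate analytic center, we compute after every addition a point with proximity at most $\epsilon$ to the center of the new, unshifted region. The method is randomized. With high probability it succeeds and uses $\tilde O(Nn^\omega\epsilon^{-2}\ln(1/\sigma))$ operations of exact real arithmetic in total, where $\omega$ is an exponent of matrix multiplication. The amortized cost of an inequality thus depends only polylogarithmically on $N$, whereas one dense barrier gradient costs order $Nn^2$. We also give a slower deterministic variant.

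**Keywords:** analytic center, quadratic cuts, shifting, amortized complexity, sampling

## 1. Introduction

A method that refines a region by adding inequalities becomes slower as they accumulate. With $k$ dense quadratic inequalities in $n$ variables, the gradient of the logarithmic barrier alone costs order $kn^2$ operations. It is therefore natural to ask whether the analytic center can be recovered without looking at most of the old inequalities.

Ye [25] introduced violated linear inequalities in a shifted position. Feijoo, Sanchez and Gonzaga [9] computed a shift that keeps a given point near the center of a polytope. Sanchez, Oliveira and dos Santos [22] extended this to quadratic regions: after one suitably shifted inequality is added, a point of proximity $\epsilon$ has proximity at most $\sqrt\epsilon$. Their shift is computed from the full gradient and Hessian. Mehrotra and Sun [19] reached the center of a quadratic region by moving the right-hand sides gradually. Luo and Sun [17] analyzed column generation with quadratic cuts, and Sharifi Mokhtarian and Goffin [23] placed such cuts through the current point. Goffin and Vial [10] recovered the center after $p$ central linear cuts in $O(p\ln(p+1))$ Newton steps. Each recovery in these works evaluates the whole gradient at least once. For $N$ quadratic inequalities, at least half of which arrive one by one, this amounts to order $N^2n^2$ operations.

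Cheaper iterations go back to the partial updating of Karmarkar [13]. Cohen, Lee and Song [5], van den Brand, Lee, Sidford and Song [2], and Jiang, Kyng and Zöcklein [12] obtained much faster algorithms for linear programs. Liu, Peng, Tang, Weng and Yang [15] treated nonlinear blocks of constant dimension. These algorithms solve one problem given in advance. Van den Brand, Liu and Sidford [3] amortized an interior-point method over insertions, for flows in graphs.

Here we strengthen the result of [22] in four respects. Any number of quadratic inequalities may be added, no shift remains, the proximity does not deteriorate, and the factor $k$ disappears from the amortized cost. If the region keeps relative width $\sigma$, the total cost is $\tilde O(Nn^\omega\epsilon^{-2}\ln(1/\sigma))$ with high probability, in exact arithmetic. The point has to move, since a deep cut makes it infeasible. We know of no published bound for this problem that is below one gradient evaluation per quadratic inequality.

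Several ingredients are borrowed:

- the initial shift follows [9, 22], and the potential argument follows [17, 25];
- lazy updates on dyadic time scales are used in [2, 15], and nested estimates of gradient differences in [26];
- our mean estimator adapts [6, 7, 16];
- controlling adaptivity by counting transcripts comes from [1, 8].

We combine them with a tree that counts how often full-rank inequalities must be revisited, a sampler that costs less than reading one matrix $Q_i$, and a way of reporting an estimate in a changing norm with only $\tilde O(n)$ bits.

Section 2 states the problem. Section 3 builds the method and ends with the two theorems. Applications and conclusions are in Sections 4 and 5.

## 2. The Problem

Let $f_i(x)=\frac12x^TQ_ix+a_i^Tx-b_i$, $i=1,\dots,N$, with $Q_i$ symmetric positive semidefinite and no $f_i$ identically zero. For $m\le k\le N$, where $m<N$, put

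$$S_k=\{x\in\mathbb R^n: f_i(x)\le0,\ i\le k\},\qquad P_k(x)=-\sum_{i\le k}\ln s_i(x),\qquad s_i=-f_i .$$

The initial region $S=S_m$ is bounded and has nonempty interior. The gradient and Hessian of $-\ln s_i$ are

$$g_i=\nabla f_i/s_i,\qquad H_i=g_ig_i^T+Q_i/s_i .$$

Write $\|h\|_A=(h^TAh)^{1/2}$. A *barrier* is, up to an additive constant, a sum $F$ of terms $-\ln(-f)$ with $f$ convex quadratic. The proximity of $x$ to its minimizer is

$$\delta_F(x)=\|\nabla F(x)\|_{\nabla^2F(x)^{-1}} .$$

An *$\epsilon$-center* of $S_k$ is a strictly feasible point with $\delta_{P_k}(x)\le\epsilon$.

Barriers are self-concordant, and we use the following standard facts ([21, Chapter 2], [20, Section 4.1]). Let $H=\nabla^2F(x)$ and $r=\|h\|_H$. If $r<1$, then $x+h\in\operatorname{dom}F$ and, for all $u$,

$$(1-r)^2H\preceq\nabla^2F(x+h)\preceq(1-r)^{-2}H,\tag{1}$$

$$|u^T(\nabla F(x+h)-\nabla F(x)-Hh)|\le\frac{r^2}{1-r}\|u\|_H .\tag{2}$$

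Let $\chi(r)=r^2/(1+r)$. Whenever $x+h\in\operatorname{dom}F$,

$$F(x+h)-F(x)-\nabla F(x)^Th\ \ge\ r-\ln(1+r)\ \ge\ \tfrac12\chi(r).\tag{3}$$

These hold for singular $H$ too, since $F$ is constant along its kernel. Finally,

$$F(x)-\min F\le\delta_F(x)^2\quad\text{if }\delta_F(x)\le\tfrac12 .\tag{4}$$

The function $\chi$ is increasing, $r\le\chi(r)+1$, and $\chi\big((\sum r_i^2)^{1/2}\big)\le\sum\chi(r_i)$.

Suppose now that a $\frac12$-center $x^0$ of $S$ is given, together with $N$ and numbers $\epsilon,\kappa\in(0,1)$, $\sigma\in(0,\frac12]$. The functions $f_{m+1},\dots,f_N$ arrive in order, and each may depend on the points returned before. After receiving $f_k$ we must return an $\epsilon$-center of $S_k$. We assume:

**(A)** Every region $S_k$ that is presented contains a set $\bar x+\sigma(S-S)$.

The point $\bar x$ is unknown. If $S$ lies in a ball of radius $R$ and $S_k$ contains a ball of radius $r$, then (A) holds with $\sigma=r/(2R)$.

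**Lemma 1.** *a) Let $F$ be a barrier with bounded domain and at most $N$ terms. Its Hessian is positive definite. If $\delta_F(x)\le\frac18$ and $x+h\in\operatorname{dom}F$, then $\|h\|_{\nabla^2F(x)}\le3N$.*

*b) Under (A), $\max_S|f_i|\le2\sigma^{-2}s_i(\bar x)$ for $i\le k$. In particular $s_i(\bar x)>0$.*

*Proof.* a) A null vector of the Hessian would give a line in the domain. For one term put $a=g_i(x)^Th$ and $q=h^TQ_ih/s_i(x)$. Feasibility gives $a+q/2\le1$, so $\|h\|_{H_i(x)}^2=a^2+q\le(2-a)^2$. Taking roots and summing, $r=\|h\|_{\nabla^2F(x)}$ satisfies $r\le2N+r/8$.

b) For $x\in S$ and $h=x-\bar x$, both points $\bar x\pm\sigma h$ lie in $S_k$. Hence $\sigma|\nabla f_i(\bar x)^Th|+\frac12\sigma^2h^TQ_ih\le s_i(\bar x)$, and $|f_i(x)|\le(1+\sigma^{-2})s_i(\bar x)$. ∎

We count exact arithmetic operations, comparisons, square roots, roundings, and draws of scalar normal or uniform variables. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, for instance $\omega=2.38$. Inversion and Cholesky factorization then cost $O(n^\omega)$ [4]. So does a factorization $B=LL^T$ of a semidefinite matrix, after selecting a maximal nonsingular principal submatrix [11]. The notation $\tilde O$ hides a fixed power of $\ln\big(4Nn\ln(1/\sigma)/(\epsilon\kappa)\big)$.

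## 3. Results

We may assume $\epsilon\le1/100$. A bounded number of damped Newton steps turns $x^0$ into a $\frac1{100}$-center. Put

$$\Psi=N\ln(46/\sigma^2),\qquad T=\lceil26\Psi\rceil\,\lceil\log_4(1/\epsilon)\rceil,\qquad\Lambda=\lceil\log_2T\rceil+1 .$$

**Removing the shift.** While $f_k$ is processed, the indices in $I=\{1,\dots,k-1\}$ are called *installed*. We work with the barrier

$$F(x)=-\sum_{i\in I}\ln\frac{s_i(x)}{c_i}-\ln\frac{\gamma-f_k(x)}{c_k},\qquad c_i=23\max_S|f_i| ,$$

where $\gamma\ge0$ is the shift. The constants $c_i$ serve only in the analysis. The method is given in Table 1, where $B$ approximates the Hessian of the installed terms.

> **algorithm** RECOVER
>
> **for** $k=m+1,\dots,N$
>
> &emsp;Receive $f_k$ and set $\gamma=\max\{0,\ f_k(x)+20\|\nabla f_k(x)\|_{B^{-1}}\}$
>
> &emsp;*Center*
>
> &emsp;**while** $\gamma>0$
>
> &emsp;&emsp;$\gamma=\max\{0,\ \gamma-(\gamma-f_k(x))/20\}$
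>
> &emsp;&emsp;*Center*
>
> &emsp;Return $x$ and install $k$
>
> **end algorithm**

*Table 1. Here Center consists of $\lceil\log_4(1/\epsilon)\rceil$ approximate Newton steps for $F$.*

Number all Newton steps $t=0,1,\dots$. Let $x_t,I_t,F_t$ be the data at the start of step $t$, and put

$$H^t=\nabla^2F_t(x_t),\qquad G_t=\sum_{i\in I_t}g_i(x_t),\qquad\Phi_t=\min F_t .$$

The step is $x_{t+1}=x_t-\tilde H^{-1}\tilde g$. In $\tilde g$ and $\tilde H$ the last term of $F_t$ is differentiated exactly. The contribution of the installed terms is replaced by a vector $\tilde G_t$ and a matrix $B^t$, both constructed below. The matrix will always satisfy

$$0.99^2B^t\preceq\sum_{i\in I_t}H_i(x_t)\preceq0.99^{-2}B^t.\tag{5}$$

Step $t$ is *accurate* if $\|\tilde G_t-G_t\|_{(H^t)^{-1}}\le\epsilon/4$.

We abort if a matrix to be inverted is singular, if a step has $\tilde H$-length above $\frac12$, or if more than $T$ steps are required. By (1) and (5), the iterates then stay in the domain of $F$ whatever the vectors $\tilde G_t$ are.

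**Lemma 2.** *As long as all earlier steps are accurate, $\delta_{F_t}(x_t)\le\frac18$, the returned points are $\epsilon$-centers, and at most $T$ steps are required. Moreover $0\le\Phi_0\le\Phi_1\le\dots\le\Psi$, and for $a\le b$,*

$$H^a\preceq9N^2H^b,\tag{6}$$

$$\sum_{i\in I_a}\chi\big(\|x_b-x_a\|_{H_i(x_a)}\big)\le3(\Phi_b-\Phi_a)+1 .\tag{7}$$

*Proof.* Consider an accurate step $h$ from a point of proximity $\delta\le\frac18$. Let $\tilde\delta=\|\tilde g\|_{(H^t)^{-1}}\le\delta+\epsilon/4$. By (5),

$$r=\|h\|_{H^t}\le1.021\tilde\delta\le0.131,\qquad\|\tilde g+H^th\|_{(H^t)^{-1}}\le0.021\tilde\delta .$$

So the step is not aborted. By (1) and (2), the new proximity is at most

$$\frac1{1-r}\Big(\frac\epsilon4+0.021\tilde\delta+\frac{r^2}{1-r}\Big)\le\frac\delta4+\frac\epsilon2 .$$

Hence *Center* takes proximity at most $\frac18$ to proximity at most $\epsilon$.

Adding the shifted term increases the Hessian. By (5) it changes the gradient by a vector of dual norm at most $1/19$. Lowering its slack from $s$ to $s'\ge\frac{19}{20}s$ also increases the Hessian. This changes the gradient by $(1-s'/s)\nabla f_k/s'$, whose new dual norm is at most $1/20$. Thus every call of *Center* starts with proximity at most $0.07$.

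Let $H$ be the Hessian of the installed terms at $x$. If $\|h\|_H\le1$, then $x\pm h\in S$, and $2\nabla f_k(x)^Th=f_k(x+h)-f_k(x-h)$. So $\|\nabla f_k(x)\|_{H^{-1}}\le\max_S|f_k|$, and the initial shift satisfies $\gamma-f_k\le c_k$ on $S$. All terms of $F_t$ are therefore nonnegative. As $t$ grows, the domain of $F_t$ shrinks and $F_t$ increases pointwise. Lemma 1b gives $\Phi_t\le F_t(\bar x)\le\Psi$.

By (4), a reduction that leaves $\gamma>0$ raises $\min F$ by at least $\ln\frac{20}{19}-0.07^2>\frac1{25}$. So *Center* is called at most $2N+25\Psi\le26\Psi$ times.

If $\|h\|_{H^b}<1$, both points $x_b\pm h$ lie in $\operatorname{dom}F_a$. Lemma 1a gives $\|h\|_{H^a}\le3N$, which proves (6).

Finally let $\Omega$ be the sum in (7), extended over all terms of $F_a$. Then $\|x_b-x_a\|_{H^a}\le\Omega+1$. Apply (3) to each term, and use $F_a(x_b)\le F_b(x_b)\le\Phi_b+\frac1{64}$. This gives

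$$\tfrac12\Omega\le\Phi_b-\Phi_a+\tfrac1{64}+\tfrac18(\Omega+1),$$

which implies (7). ∎

Inequality (7) is the source of the savings. Over $j$ arbitrary Newton steps its left side could be of order $j^2$. Here it is $O(j)$ on average.

**The Hessian.** Fix $\eta\le1/100$. Take a balanced binary tree with leaves $1,\dots,N$. Each path from the root has at most $\Lambda$ nodes. A node $v$ stores a point $z_v$ and a matrix $B_v$:

- an installed leaf has $B_i=H_i(z_i)$, and any other leaf has $B_i=0$;
- an inner node has the sum of the matrices of its children.

Initially every $z_v$ is $x_0$. At each time $t\ge1$, before a new shift is computed, we visit the root. A visited node $v$ is *refreshed* if a newly installed index lies below it, or if

$$\|x_t-z_v\|_{B_v}>\eta/\Lambda .$$

Refreshing means setting $z_v=x_t$, visiting the children, and then recomputing $B_v$. Apart from recursive calls, a visit costs $O(n^2)$. We let $B^t$ be the resulting matrix at the root.

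**Lemma 3.** *After the update at time $t$, every node satisfies*

$$\|x_t-z_v\|_{B_v}\le\eta.\tag{8}$$

*Consequently (5) holds, as does its analogue for every subtree. As long as all earlier steps are accurate, the total number of refreshes is at most $37\Lambda^6T/\eta^2$.*

*Proof.* Let $v'$ be the parent of $v$, with $z_{v'}=x_t$ when $v$ is the root. We claim that $\|z_{v'}-z_v\|_{B_v}\le\eta/\Lambda$ after each update. If $v$ was visited, then $z_{v'}=x_t$ and the claim follows from the rule. Otherwise none of $z_{v'},z_v,B_v$ has changed. The matrix of each ancestor of $v$ dominates $B_v$, so the triangle inequality along the path gives (8). Applying (1) at the leaves gives (5) and its analogues.

Installations cause at most $\Lambda N$ refreshes. Consider any other refresh of $v$, at time $b$, and let $a$ be the time of its previous refresh, or $0$. Between these updates $B_v$ and the installed indices below $v$ do not change, and $\|x_b-x_a\|_{B_v}>\eta/\Lambda$.

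Split $[a,b]$ into at most $2\Lambda$ dyadic intervals $[j2^l,(j+1)2^l]$. One of them, say $[a',b']$, has $\|x_{b'}-x_{a'}\|_{B_v}>\eta/(2\Lambda^2)$. The subtree version of (5) at time $a'$ gives

$$\sum_{i\in I_{a'}\text{ below }v}\chi\big(\|x_{b'}-x_{a'}\|_{H_i(x_{a'})}\big)\ \ge\ \chi\Big(\frac\eta{3\Lambda^2}\Big)\ \ge\ \frac{\eta^2}{18\Lambda^4}.$$

Different refreshes of $v$ select different intervals. Now sum the left side over all nodes and all dyadic intervals. Each index lies below at most $\Lambda$ nodes, and there are at most $\Lambda$ interval lengths. By (7) the sum is at most $\Lambda^2(3\Psi+T)\le2\Lambda^2T$. So there are at most $36\Lambda^6T/\eta^2$ such refreshes. ∎

**Sampling a change of the gradient.** Until Theorem 2 we take $\eta=1/100$.

We need independent Gaussian vectors with covariance $B_v$ or $Q_i$, which we call *draws*. For each such matrix, factor it as $LL^T$ and multiply $L$ by an $n\times n$ standard Gaussian matrix. This gives a stock of $n$ draws. Each is used only once, and the stock is replaced when it runs out or the node is refreshed. Unused draws are independent of the past, so the process has the same law as if they were generated on demand. The total cost is

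$$O\big(n^\omega(N+\#\text{refreshes})+n^{\omega-1}\,\#\text{draws}\big).\tag{9}$$

For an integer $b\ge1$, let $b^-$ be $b$ with its lowest nonzero binary digit removed. Let $C(t)$ consist of the positive numbers among $t,t^-,(t^-)^-,\dots$. Then $|C(t)|\le\Lambda$ and

$$G_t=G_0+\sum_{b\in C(t)}(G_b-G_{b^-}).\tag{10}$$

We call $(b^-,b]$ a *window*. It is opened at time $b$ and is needed for $b\le t<2b-b^-$. Windows of equal length are disjoint.

Fix a window $(a,b]$ and put $h=x_b-x_a$. The leaves refreshed during it include the newly installed ones. We compute their contribution $e_b$ to $G_b-G_a$ exactly. Let $E$ be the set of the other installed indices. It remains to estimate

$$y=\sum_{j\in E}y_j,\qquad y_j=g_j(x_b)-g_j(x_a).$$

Let $\mathcal F$ be the set of maximal nodes not refreshed during the window. Their subtrees did not change, and their installed leaves partition $E$. The size of $\mathcal F$ is at most one plus the number of refreshes in the window. By (8) at times $a$ and $b$, we have $\|h\|_{B_v}\le2\eta$ for $v\in\mathcal F$.

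**Lemma 4.** *For $v\in\mathcal F$ one can generate a leaf $i$ below $v$ and a vector $Y$ such that, for every installed $j$ below $v$,*

$$\mathbb E[Y\,1_{i=j}]=y_j,\qquad\mathbb E[YY^T1_{i=j}]\preceq B_j .$$

*This takes $O(\Lambda^2+l_1+l_2)$ draws and $O(n)$ further operations per draw, where $l_1,l_2$ are geometric variables with parameter $\frac12$.*

*Proof.* We first treat one leaf $j$. Put $d=g_j(z_j)$ and $Q=Q_j/s_j(z_j)$, so that $B_j=dd^T+Q$. Choose $x$ uniformly on the segment $[x_a,x_b]$. Then $\mathbb E\,H_j(x)h=y_j$. The vector $\xi=x-z_j$ has $\|\xi\|_{B_j}\le\eta$ by (8). With $w=d^T\xi+\frac12\xi^TQ\xi$,

$$H_j(x)=\frac{(d+Q\xi)(d+Q\xi)^T}{(1-w)^2}+\frac Q{1-w}.$$

Given $x$, a draw $\zeta$ of covariance $Q$ yields unbiased estimates of $d+Q\xi$ and of $w$, namely

$$\hat d=d+\zeta\zeta^T\xi,\qquad\hat w=d^T\xi+\tfrac12(\zeta^T\xi)^2 .$$

For $1/(1-w)$ we use the classical random truncation of a series. Choose $l\ge0$ with probability $2^{-l-1}$, and let $\hat\lambda$ be $2^{l+1}$ times a product of $l$ independent copies of $\hat w$. Then $\mathbb E\hat\lambda=1/(1-w)$.

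Write $|X|_2=(\mathbb EX^2)^{1/2}$. The Gaussian fourth moment gives $|(\zeta^Tu)(\zeta^Tu')|_2\le\sqrt3\|u\|_Q\|u'\|_Q$. Hence $|u^T\hat d|_2\le\sqrt2\|u\|_{B_j}$ and $|\hat w|_2\le\frac12$. It follows that $\mathbb E\hat\lambda^2\le\sum_l2^{l+1}4^{-l}=4$. Using copies that are independent given $x$, set

$$Y_j=\hat\lambda_1\hat\lambda_2\,\hat d_1(\hat d_2^Th)+\hat\lambda_1\,\zeta(\zeta^Th).$$

Then $\mathbb EY_j=y_j$, and $|u^TY_j|_2\le(8+2\sqrt3)\|u\|_{B_j}\|h\|_{B_j}\le12\|u\|_{B_j}\|h\|_{B_j}$.

To choose the leaf, descend from $v$. At an inner node, let $r_1,r_2$ be the lengths of $h$ in the matrices of its children. For each child take $q=\Lambda+2$ draws $\zeta$ with that covariance, and let $R_1,R_2$ be the two sums of $(\zeta^Th)^2$. Go to child $c$ with probability $\pi_c=R_c/(R_1+R_2)$. If $R_1+R_2=0$, return $Y=0$ and any leaf. On reaching a leaf $i$, return $Y_i$ divided by the product of the probabilities used.

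If $\|h\|_{B_j}=0$, then $y_j=0$ and there is nothing to prove. Otherwise every probability on the path to $j$ is almost surely positive, and the first identity follows. A chi-square variable with $q$ degrees of freedom has mean $q$ and mean reciprocal $1/(q-2)$, so

$$\mathbb E\frac1{\pi_1}=1+\frac q{q-2}\,\frac{r_2^2}{r_1^2}\le\Big(1+\frac2\Lambda\Big)\frac{r_1^2+r_2^2}{r_1^2}.$$

The ratios telescope along the path. Therefore

$$\mathbb E[(u^TY)^21_{i=j}]\le144\,e^2\|h\|_{B_v}^2\|u\|_{B_j}^2\le\|u\|_{B_j}^2 .\qquad∎$$

**Estimating a mean.** Lemma 4 controls only second moments, but we shall need a failure probability exponentially small in $n$. Two published inequalities are used.

- If $A_k$ are independent $n\times n$ matrices with $0\preceq A_k\preceq LI$, then $\mathbb E\|\sum A_k\|\le(e-1)\|\sum\mathbb EA_k\|+L\ln n$ [24, Theorem 5.1.1].
- If a function $X$ of $K$ independent variables changes by at most $1$ when one of them changes, then $\Pr(X\ge\mathbb EX+t)\le e^{-2t^2/K}$ [18].

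**Lemma 5.** *Let $K\ge\max\{n,4\}$ and $\ell=\lceil\log_2K\rceil$. There is a deterministic procedure of cost $O(K^\omega\ell^3)$ with the following property. Given independent vectors $Z_1,\dots,Z_K\in\mathbb R^n$ with mean $y$ and covariance $\preceq I$, it returns $\hat y$ with*

$$\Pr\big(\|\hat y-y\|>800\ell^3\big)\le\exp\big(-K/(2048\ell^4)\big).$$

*Proof.* Put $\alpha=1/(32\ell^2)\le1/128$ and $V=24\ell/\alpha^2$. Let $X$ be the least number of indices whose removal leaves

$$\sum(Z_k-y)(Z_k-y)^T\preceq VKI.\tag{11}$$

The expected number of indices with $\|Z_k-y\|^2>4n/\alpha$ is at most $\alpha K/4$. The sum over the other indices has expected norm at most $2K+4n\ell/\alpha\le6K\ell/\alpha$. It therefore violates (11) with probability at most $\alpha/4$. Thus $\mathbb EX\le\alpha K/2$, and $\Pr(X>\alpha K)\le e^{-\alpha^2K/2}$, which is the stated bound.

Assume $X\le\alpha K$, and call the remaining indices good. Good points are within $\sqrt{VK}$ of $y$, so the coordinatewise median of all points is within $K\sqrt V$ of $y$. Discard the points farther than $2K\sqrt V$ from this median. No good point is lost.

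Let $\mu$ be the mean of the points still kept. Summing over these points, put

$$\Sigma=\frac1K\sum(Z_k-\mu)(Z_k-\mu)^T,\qquad\nu^\ell=\operatorname{tr}\Sigma^\ell .$$

If $\nu\le144V$, return $\mu$. Otherwise discard the $\lfloor\alpha K\rfloor$ points with the largest scores $(Z_k-\mu)^T\Sigma^{\ell-1}(Z_k-\mu)$, and repeat. If this needs more than $2\ell^2$ rounds, or no point remains, return the median.

At most $K/16$ points are discarded in these rounds, so at least $K/2$ good points are always kept. Split the identity $\sum(Z_k-\mu)=0$ into good and other points. By Cauchy–Schwarz and (11),

$$\|\mu-y\|\le2\sqrt V+2\sqrt{\alpha\nu}.\tag{12}$$

Hence the good points contribute at most $2(V+\|\mu-y\|^2)I\preceq(18V+16\alpha\nu)I$ to $\Sigma$. The total score left after a round is at most that of the good points before it. So the next matrix $\Sigma'$ satisfies $\Sigma'\preceq\Sigma$ and

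$$\operatorname{tr}(\Sigma'\Sigma^{\ell-1})\le(18V+16\alpha\nu)\operatorname{tr}\Sigma^{\ell-1}\le(36V+32\alpha\nu)\nu^{\ell-1}\le\tfrac12\nu^\ell .$$

Here we used Hölder's inequality, $n^{1/\ell}\le2$ and $\nu>144V$.

For a unit eigenvector $u$ of $\Sigma'$ with eigenvalue $\lambda$, Jensen's inequality gives $u^T\Sigma^{\ell-1}u\ge(u^T\Sigma u)^{\ell-1}\ge\lambda^{\ell-1}$. Thus $\operatorname{tr}\Sigma'^\ell\le\frac12\nu^\ell$. Initially $\nu\le4VK^2$, so the test is passed within $2\ell^2$ rounds. Then (12) gives $\|\mu-y\|\le5\sqrt V\le800\ell^3$. ∎

**Using an estimate at later times.** The Hessian may shrink while a window is in use, and this magnifies the error. We therefore replace the samples of a leaf by its exact contribution as soon as that leaf is refreshed. But the refreshed leaves depend on the iterates, and hence on the samples. To control this dependence, the window communicates with the rest of the algorithm only through a few rounded numbers.

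Put $\epsilon_1=\epsilon/(20\Lambda^2)$ and $\kappa_1=\kappa/(4T^2)$. An integer $K=\tilde O(n)$ is fixed below. With $\ell$ as in Lemma 5, let $M=\lceil(800\ell^3/\epsilon_1)^2\rceil$.

When the window is opened, generate $K$ independent groups of samples. Each group contains $M$ independent pairs $(i,Y)$ for every $v\in\mathcal F$. For $J\subseteq E$ define

$$Z_k(J)=\sum_{j\in J}y_j+\frac1M\sum_{(i,Y)\text{ in group }k,\ i\notin J}Y,\qquad W(J)=\sum_{j\in E\setminus J}B_j+\frac{B^b}{10N^2},$$

where all matrices are those of time $b$. For fixed $J$, Lemma 4 shows that the $Z_k(J)$ are independent, with mean $y$ and covariance at most $W(J)/M$. Change coordinates by the Cholesky factor of $W(J)/M$ and apply Lemma 5. We obtain $\hat y(J)$ with

$$\Pr\big(\|\hat y(J)-y\|_{W(J)^{-1}}>\epsilon_1\big)\le\exp\big(-K/(2048\ell^4)\big).\tag{13}$$

Use the local time $\tau=t-b+1$. Let $J_\tau$ be the set of indices in $E$ refreshed during $(b,t]$, and put

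$$A_0=0,\qquad A_\tau=W(J_\tau)^{-1},\qquad\Delta_\tau=A_\tau-A_{\tau^-}\succeq0,\qquad d_\tau=\operatorname{tr}(A_\tau^{-1}\Delta_\tau).$$

If $\tau^-=0$, then $d_\tau=n$. Otherwise $d_\tau\le\ln\det A_\tau-\ln\det A_{\tau^-}$, because $1-\lambda\le-\ln\lambda$. Also $A_\tau\preceq(1+10N^2)A_1$. Summing separately over each length $\tau-\tau^-$, we get in every run

$$\sum_\tau d_\tau\le\Lambda n\big(1+\ln(1+10N^2)\big).\tag{14}$$

Next we replace $\Delta_\tau$ by a matrix of low rank. We use the following bound of Koltchinskii and Lounici [14]. Let $\hat\Sigma$ be the empirical second moment of $s$ independent centered Gaussian vectors with covariance $\Sigma\preceq I$. For $z\ge1$ and $s\ge\operatorname{tr}\Sigma+z$, with probability at least $1-e^{-z}$,

$$\|\hat\Sigma-\Sigma\|\le C_0\sqrt{(\operatorname{tr}\Sigma+z)/s},$$

where $C_0\ge1$ is an absolute constant.

Set $n_\tau=0$ if $d_\tau\le1/(2\Lambda)$, and otherwise $n_\tau=\lceil4C_0^2\Lambda^2(d_\tau+\ln(1/\kappa_1))\rceil$. Let $U_\tau$ have $n_\tau$ new independent Gaussian rows of covariance $\Delta_\tau/n_\tau$. Given the past, with probability at least $1-\kappa_1$,

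$$-\frac{A_\tau}{2\Lambda}\preceq U_\tau^TU_\tau-\Delta_\tau\preceq\frac{A_\tau}{2\Lambda}.\tag{15}$$

For $n_\tau=0$ this is automatic. At most $2\Lambda\sum d_\tau$ of the $n_\tau$ are nonzero. So (14) gives a bound $\sum n_\tau\le n_*=\tilde O(n)$, known in advance and valid in every run. We choose $K=\tilde O(n)$ so large that the right side of (13) is at most $\kappa_1\,11^{-n_*}/T$.

At local time $\tau$ the window emits a *message* $\beta_\tau$. This is the vector $U_\tau\hat y(J_\tau)$ with each coordinate rounded to the nearest multiple of $\epsilon_1/\sqrt{n_\tau}$. It is empty if $n_\tau=0$. The algorithm uses only the least squares solution

$$p_{b,t}=\operatorname*{argmin}_p\sum_{\tau'\in C(\tau)}\|U_{\tau'}p-\beta_{\tau'}\|^2,$$

and sets

$$\tilde G_t=G_0+\sum_{b\in C(t)}(e_b+p_{b,t}).\tag{16}$$

The vector $G_0$ is computed exactly.

**Lemma 6.** *For each window, with probability at least $1-(T+1)\kappa_1$, the vector $p_{b,t}$ is well defined whenever it is needed and satisfies*

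$$\|p_{b,t}-y\|_{A_\tau}\le\sqrt{8\Lambda}\,\epsilon_1 .$$

*Proof.* Condition on the history before the window is opened. Fix also the independent seeds of all later random choices, except those for the samples $(i,Y)$ of this window. This includes the seeds of the $U_\tau$, of the other windows, and of whoever chooses the inequalities.

The samples of this window influence the run only through its messages. Hence $J_\tau$, $n_\tau$ and $U_\tau$ are now fixed functions of $\beta_1,\dots,\beta_{\tau-1}$, defined unless the run has ended.

Call a sequence of messages *admissible* if each $\beta_\tau$ is a point of its grid with $\|\beta_\tau-U_\tau y\|\le2\epsilon_1$. A ball of radius $2\sqrt s$ in $\mathbb R^s$ contains at most $(2.5\sqrt{2\pi e})^s\le11^s$ integer points, by comparison of volumes. So there are at most $11^{n_\tau}$ admissible choices at time $\tau$. If they were made uniformly at random, each admissible sequence would have probability at least $11^{-n_*}$. Hence there are at most $11^{n_*}$ admissible sequences of each length.

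The sets $J_\tau$ produced by admissible sequences thus form a family of size at most $T\,11^{n_*}$. This family does not depend on the samples. By (13), with probability at least $1-\kappa_1$, every $J$ in it satisfies $\|\hat y(J)-y\|_{W(J)^{-1}}\le\epsilon_1$.

Now remove the conditioning. In the actual run, (15) holds at all local times with probability at least $1-T\kappa_1$. Suppose both events occur. If the messages before $\tau$ are admissible, then $J_\tau$ belongs to the family. Since $U_\tau^TU_\tau\preceq\frac32A_\tau$,

$$\|\beta_\tau-U_\tau y\|\le\big(\sqrt{3/2}+\tfrac12\big)\epsilon_1\le2\epsilon_1 .$$

By induction all actual messages are admissible.

The matrices $\Delta_{\tau'}$, $\tau'\in C(\tau)$, sum to $A_\tau$, and each $A_{\tau'}\preceq A_\tau$. So (15) gives $\tilde A=\sum_{\tau'\in C(\tau)}U_{\tau'}^TU_{\tau'}\succeq\frac12A_\tau$. Least squares is an orthogonal projection, and therefore

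$$\|p_{b,t}-y\|_{\tilde A}^2\le\sum_{\tau'\in C(\tau)}\|\beta_{\tau'}-U_{\tau'}y\|^2\le4\Lambda\epsilon_1^2 .\qquad∎$$

We can now collect the results.

**Theorem 1.** *Let $S_m$ be bounded with nonempty interior, and let a $\frac12$-center of it be given, together with $N,\sigma,\epsilon,\kappa$. Let convex quadratic functions $f_{m+1},\dots,f_N$ arrive one at a time, possibly depending on the earlier outputs, and assume (A). With probability at least $1-\kappa$, algorithm RECOVER returns an $\epsilon$-center of every $S_k$, $m<k\le N$, before the next inequality arrives, and uses in total*

$$\tilde O\big(N\,n^\omega\,\epsilon^{-2}\ln(1/\sigma)\big)$$

*operations in the model of Section 2.*

*Proof.* With probability at least $1-T(T+1)\kappa_1\ge1-\kappa/2$, the conclusion of Lemma 6 holds for all windows. We show by induction that all steps are then accurate.

Suppose the steps before $t$ are accurate, and let $b\in C(t)$. The leaves in $E\setminus J_\tau$ still carry the matrices they had at time $b$. By (5) and (6),

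$$W(J_\tau)\preceq B^t+\frac{B^b}{10N^2}\preceq3H^t .$$

Comparing (10) with (16), we obtain

$$\|\tilde G_t-G_t\|_{(H^t)^{-1}}\le\Lambda\sqrt{24\Lambda}\,\epsilon_1\le\epsilon/4 .$$

So step $t$ is accurate, and Lemma 2 shows that all outputs are $\epsilon$-centers.

By Lemma 3 there are $\tilde O(T)$ refreshes. Each lies in at most $\Lambda$ windows, so the sets $\mathcal F$ have total size $\tilde O(T)$. The tree, the vectors $e_b$ and the matrices $W(\emptyset)=\sum_{v\in\mathcal F}B_v+B^b/(10N^2)$ cost $\tilde O(Tn^2)$ altogether.

The number of samples is $\tilde O(TKM)=\tilde O(Tn\epsilon^{-2})$. No run has more than $TNKM$ samples, so with probability at least $1-\kappa/2$ all geometric variables in Lemma 4 are $\tilde O(1)$. By (9), sampling then costs $\tilde O(Tn^\omega\epsilon^{-2})$.

At most $\Lambda$ windows are in use at any time. When $j$ enters the set $J$ of one of them, we subtract the old $B_j$ from $W$ and add $y_j$ to a vector shared by all groups, at cost $O(n^2)$. We also subtract the samples with leaf $j$ from their group sums. Each sample is subtracted at most once.

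Finally, at each time and for each window in use, computing $A_\tau$, $\hat y(J_\tau)$, $U_\tau$ and $p_{b,t}$ costs $\tilde O(n^\omega)$, since $K$ and $n_*$ are $\tilde O(n)$. The Newton step and the shift cost $O(n^\omega)$. As $T=\tilde O(N\ln(1/\sigma))$, the bound follows. ∎

Without sampling, the tree alone still saves a factor of about $\sqrt N$ on the gradient.

**Theorem 2.** *Under the hypotheses of Theorem 1, a deterministic version of RECOVER returns an $\epsilon$-center of every $S_k$ using in total*

$$\tilde O\big(N\,(\sqrt N\,n^2/\epsilon+n^\omega)\ln(1/\sigma)\big)$$

*operations.*

*Proof.* Take $\eta=\min\{1/100,\ (\epsilon/8)^{1/2}N^{-1/4}\}$ and

$$\tilde G_t=\sum_{i\in I_t}\big(g_i(z_i)+B_i(x_t-z_i)\big).$$

This affine function of $x_t$ is updated in $O(n^2)$ operations when a leaf is refreshed. By (2), (8) and (5), for every $u$,

$$|u^T(\tilde G_t-G_t)|\le\frac{\eta^2}{1-\eta}\sum_{i\in I_t}\|u\|_{B_i}\le2\eta^2\sqrt N\,\|u\|_{H^t}\le\frac\epsilon4\|u\|_{H^t}.$$

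So all steps are accurate and Lemma 2 applies. Lemma 3 gives $\tilde O(T\sqrt N/\epsilon)$ refreshes of cost $O(n^2)$ each. Every step needs $O(n^\omega)$ further operations. ∎

## 4. Applications

The first application is the Interior Feasibility Problem of [22]: from an approximate center of $S$, find a point that also satisfies the new inequalities strictly.

Here (A) need not be assumed. Run RECOVER with $\epsilon=1/100$ and a chosen $\sigma$. Stop if $\nabla f_k(x)=0$ and $f_k(x)\ge0$, or if the number of steps or refreshes exceeds the bound of Lemma 2 or Lemma 3. Assumption (A) was used only to exclude the first case and to prove $\Phi_t\le\Psi$. Hence, with probability at least $1-\kappa$, each new inequality is answered either by a strictly feasible point or by a correct report that the region contains no translate of $\sigma(S-S)$. The total cost is $\tilde O(Nn^\omega\ln(1/\sigma))$.

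For comparison, the standard path-following bound [21] for one such problem is of order $\sqrt N\ln(N/\sigma)$ Newton steps, each costing $O(Nn^2)$ when $N\ge n$. In that range, and with $\omega=2.38$, our bound is smaller by a factor of at least $N^{0.12}$, up to logarithms. It also covers all the intermediate regions.

The second application is to cutting surface methods that only add inequalities. Suppose an oracle is called at an $\epsilon$-center, for a fixed $\epsilon$, and returns a convex quadratic cut valid for a target set. If the target contains a ball of radius $r$ and $S$ lies in a ball of radius $R$, then (A) holds with $\sigma=r/(2R)$. The cuts depend on the computed points, which Theorem 1 allows. With high probability, all the centering in a run with $N$ inequalities costs $\tilde O(Nn^\omega\ln(2R/r))$, instead of an amount quadratic in the number of cuts.

The same applies to interactive multi-objective programming with convex quadratic objectives. A decision maker inspects the current point and imposes a tighter bound on one objective, which is entered as a new inequality. As long as (A) holds, the next compromise point is obtained at the amortized cost of Theorem 1.

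## 5. Conclusions

The shift of [22] can be removed completely for a whole sequence of adaptively chosen quadratic cuts. Under (A) and for fixed proximity, the amortized cost of an inequality is that of $\tilde O(\ln(1/\sigma))$ matrix products, while reading the inequality already takes order $n^2$ operations.

The bounds are for exact arithmetic and are amortized over all $N$ inequalities, including the initial ones. For a few shallow cuts in a large system, ordinary Newton steps remain cheaper. Deletions are not covered, because (7) relies on the barrier only increasing. We do not know whether the bound of Theorem 1 can be reached deterministically, or whether $n^\omega$ can be replaced by $n^2$.
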